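\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calT}{\mathcal T}
\newcommand{\calS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Sharp growth of optimal trajectories for fully actuated dissipative systems, and failure of the turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential stabilizability and detectability imply the exponential turnpike property for generalized linear-quadratic problems with bounded control and observation operators. We show that without exponential detectability the optimal feedback can destabilize a conservative system. For a contraction semigroup and a control operator with $I\le BB^*\le\kappa I$, $\kappa>1$, optimal trajectories separate at most like $t^\theta$, where
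\[
\theta=\frac12-\frac{\sqrt\kappa}{1+\kappa},
\]
and a pair of transport equations attains this rate. In the same class, if the observation operator has condition number at most $1/\gamma$, the worst overshoot on the way to the turnpike is of exact order $\gamma^{-\theta}$. The growth $t^\theta$ also occurs for conservative systems with compact resolvent and an arbitrarily small loss of observability. For these, the turnpike property fails for a generic initial state, whatever the linear terms in the cost.
\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property when its solutions over long horizons spend most of their time near a steady state. In particular, they forget their initial condition. For linear-quadratic (LQ) problems in Hilbert spaces, exponential estimates of this kind were proved by Porretta and Zuazua \cite{PZ} and by Tr\'elat, Zhang and Zuazua \cite{TZZ}; see \cite{TZ} for a survey.

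Li and Guglielmi \cite{LG} allow arbitrary linear terms in the running cost. They obtain the exponential turnpike property when $(A,B)$ is exponentially stabilizable and $(A,C)$ is exponentially detectable. A central step is an exponential bound, uniform in the horizon $T$, for the evolution operator $U_T$ of the Riccati feedback. In \cite{GL} the same authors show that exponential stabilizability is necessary for a turnpike property that is uniform on bounded sets of initial states. This leaves the question of how much survives, for individual initial states, when detectability is weakened.

Suppose that the free semigroup is bounded, so that there is no unstable mode for the cost to overlook. The known results then suggest that weak observation only slows down the approach to the turnpike. In finite dimension, Pighin and Sakamoto \cite{PS} prove an exponential turnpike for the control in tracking problems under stabilizability alone, and this keeps the state bounded. For weakly observable hyperbolic systems, Han and Zuazua \cite{HZ} prove slow decay of the closed loop and an averaged turnpike property for sufficiently smooth data, extending a result of \cite{PZ}. Zuyev and Tr\'elat \cite{ZT} obtain a pointwise polynomial turnpike in weighted norms for a class of oscillating systems, and note that uniform estimates in the energy space fail there.

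We show that for initial states of finite energy even boundedness can fail. This happens although the free dynamics conserves the norm, $B$ is invertible, and $C$ is bounded below up to a loss that grows as slowly as we wish with the frequency. For fully actuated dissipative systems we determine the worst case of $\|U_T\|$ up to a constant factor, at every time and for every lower bound on $C$. Energy estimates give the exponent $1/2$, both for the growth in time and for the overshoot. The true exponent is an explicit function of the condition number of $BB^*$. To our knowledge, neither this exponent nor this instability has been observed before. It differs from high-gain peaking \cite{SK}, since the feedback gains here stay bounded.

The upper bounds come from a monotone product of powers of the size of the state and the remaining cost. The sharp exponent uses the operator inequality behind the Kantorovich inequality \cite{GR}. The lower bounds come from weak duality with an explicit spiral. We prescribe the solution first and read off the coefficients afterwards, a device borrowed from the counterexamples to regularity for elliptic and parabolic systems that began with De Giorgi \cite{DG}. See \cite{Ko} for sharp conditions on the eigenvalue ratio in that theory, and \cite{Mo} for spiralling solutions.

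Section~\ref{sec:setting} contains the setting and the results, and Section~\ref{sec:methods} the proofs. Section~\ref{sec:appl} treats a transport system and a vibrating membrane.

\medskip\noindent
{\bf Notations.} The spaces $\calH,\calU,\calY$ are complex Hilbert spaces, $A$ generates a strongly continuous semigroup $\calT$ on $\calH$, $B\in L(\calU,\calH)$ and $C\in L(\calH,\calY)$. For $\kappa>1$ we set
\begin{equation}\label{theta}
\theta:=\frac12-\frac{\sqrt\kappa}{1+\kappa}=\frac{(\sqrt\kappa-1)^2}{2(1+\kappa)}\in\Big(0,\frac12\Big).
\end{equation}
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$. For self-adjoint $Q\ge0$, the operator $\max(Q,\gamma^2)$ is defined by the functional calculus. It lies between $Q$ and $Q+\gamma^2I$.

\section{Problem setting and results}\label{sec:setting}

\subsection{Mathematical setting}

Given $T>0$, $x_0,z\in\calH$ and $v\in\calU$, we consider the problem
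\begin{equation}\label{OCP}
\min_{u\in L^2(0,T;\calU)}\int_0^T\big(\|Cx\|^2+\|u\|^2+2\Re\ip zx+2\Re\ip vu\big)\,dt,
\qquad \dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
with solutions in the mild sense. A coercive control weight, as allowed in \cite{LG}, can be absorbed in the norm of $\calU$. The unique optimal trajectory is denoted by $x_T^*(\cdot,x_0)$. In the proofs, the \emph{cost} of a trajectory means $\int(\|Cx\|^2+\|u\|^2)\,dt$.

Our negative results concern the following weak form of the turnpike property, which asks for no rate and no uniformity in $x_0$.

\begin{defn}
Problem \eqref{OCP} has the \emph{measure turnpike property from $x_0$} if there is $x_e\in\calH$ such that, for each $\varepsilon>0$, the measure of $\{t\in[0,T]:\|x_T^*(t,x_0)-x_e\|>\varepsilon\}$ is bounded independently of $T$.
\end{defn}

\begin{defn}
For $\kappa>1$ and $\gamma\in[0,1]$, the class $\calS(\kappa,\gamma)$ consists of the triples $(A,B,C)$ such that $\calT$ is a contraction semigroup and
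\[
I\le BB^*\le\kappa I,\qquad \gamma^2I\le C^*C\le I .
\]
\end{defn}

\begin{rem}\label{scaling}
If $bI\le BB^*\le\kappa bI$ with $b>0$, and $C\ne0$, a rescaling of time and of the control gives this normalization. Every system in $\calS(\kappa,\gamma)$ is exponentially stabilized by $u=-B^*x$. If $\gamma>0$, it is also exponentially detectable, since $A-C^*C$ is exponentially stable.
\end{rem}

\subsection{Riccati equations and the evolution operator}

We recall some standard facts from \cite[Parts IV and V]{BDDM}. Let $U_T(t)x_0$ be the optimal trajectory for $z=v=0$. Thus $U_T(t)$ is the evolution operator, from time $0$ to time $t$, of $A-BB^*P(T-t)$, where $P$ solves the differential Riccati equation with $P(0)=0$. The optimal pair is linear in $(x_0,z,v)$, so for all $z$ and $v$,
\begin{equation}\label{difference}
x_T^*(t,x_0)-x_T^*(t,x_0')=U_T(t)(x_0-x_0').
\end{equation}
For $x(t)=U_T(t)x_0$, the optimal control and the adjoint state satisfy
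\begin{equation}\label{OS}
u=-B^*p,\qquad -\dot p=A^*p+C^*Cx,\qquad p(T)=0,
\end{equation}
and the remaining cost is
\begin{equation}\label{E}
E(t):=\int_t^T\big(\|Cx\|^2+\|u\|^2\big)\,ds=\Re\ip{p(t)}{x(t)} .
\end{equation}

If $(A,B)$ is exponentially stabilizable, $P(t)$ increases strongly to the minimal nonnegative solution $P_{\min}$ of the algebraic Riccati equation. The semigroup $U_\infty$ generated by $A-BB^*P_{\min}$ gives the optimal trajectories on $[0,\infty)$. By Gr\"onwall's inequality, $U_T(t)\to U_\infty(t)$ strongly as $T\to\infty$. Statements for $0\le t\le T\le\infty$ refer to finite $t$.

\subsection{Results}

Our starting point is the following result.

\begin{thm}[\cite{LG}]\label{known}
Let $(A,B)$ be exponentially stabilizable and $(A,C)$ exponentially detectable. Then $\|U_T(t)\|\le Me^{-kt}$ with $M,k>0$ independent of $T$, and \eqref{OCP} has the exponential turnpike property at the unique optimal steady state $(x_e,u_e)$. Moreover, there is $w\in D(A^*)$ with $A^*w=z+C^*Cx_e$ and $B^*w=v+u_e$.
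\end{thm}

Without detectability, a bounded semigroup and a bounded cost give $\|U_T(t)\|=O(\sqrt t)$ by the Cauchy--Schwarz inequality. This can always be improved by a power.

\begin{thm}\label{general}
Let $\calT$ be bounded and $(A,B)$ exponentially stabilizable. For every bounded $C$ there are $M>0$ and $\vartheta<1/2$ such that $\|U_T(t)\|\le M(1+t)^\vartheta$ for $0\le t\le T\le\infty$.
\end{thm}

The main result identifies the worst case in $\calS(\kappa,\gamma)$. Since $\theta\to1/2$ as $\kappa\to\infty$, it also shows that no single $\vartheta<1/2$ works in Theorem~\ref{general}.

\begin{thm}\label{main}
Let $\kappa>1$ and $\gamma\in[0,1]$, and put
\[
\Psi_\gamma(t):=\min\{1+t,\,1/\gamma\}^{\theta}\,e^{-\gamma t},\qquad\text{so that}\quad\Psi_0(t)=(1+t)^\theta .
\]
\begin{enumerate}
\item[(a)] Every system in $\calS(\kappa,\gamma)$ satisfies $\|U_T(t)\|\lesssim\Psi_\gamma(t)$ for $0\le t\le T\le\infty$.
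\item[(b)] There are a system in $\calS(\kappa,\gamma)$ and a unit vector $\xi$ such that
\[
\|U_T(t)\xi\|\asymp\Psi_\gamma(t)\qquad\text{for all }0\le t\le T\le\infty .
\]
Here $\calH=L^2(\R;\C^2)$, $A=-\partial_y$, $B$ and $C$ are injective multiplication operators, and $\xi$ is smooth with compact support.
\item[(c)] If $\gamma>0$, there is a finite dimensional system in $\calS(\kappa,\gamma)$ with $A^*=-A$ and $\sup_t\|U_\infty(t)\|\asymp\gamma^{-\theta}$.
\end{enumerate}
\end{thm}

For $\gamma>0$ this gives the best constants in the state estimate of Theorem~\ref{known}.

\begin{cor}\label{constants}
For a system in $\calS(\kappa,\gamma)$ with $\gamma>0$, and for all $x_0,z,v$,
\[
\|x_T^*(t,x_0)-x_e\|\lesssim\gamma^{-\theta}e^{-\gamma t}\|x_0-x_e\|+\gamma^{-1}e^{-\gamma(T-t)}\|w\| .
\]
Neither the rate $\gamma$ nor either power of $\gamma$ can be improved on these classes.
\end{cor}

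Finally, the full growth appears as soon as any unbounded loss of observability is allowed.

\begin{thm}\label{compact}
Let $A$ be skew-adjoint with compact resolvent. Suppose that it has a sequence of eigenvalues $i\lambda_j$ with $\lambda_j$ strictly increasing to $+\infty$ and $\lambda_{j+1}-\lambda_j\to0$. Let $\kappa>1$, and let $\rho:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then there are $B,C\in L(\calH)$ with $(A,B,C)\in\calS(\kappa,0)$ such that:
\begin{enumerate}
\item[(a)] $\|Cx\|\ge\|\rho(|A|)^{-1}x\|$ for all $x$, and $A-C^*C$ generates a strongly stable semigroup.
\item[(b)] $\|U_T(t)\|\asymp(1+t)^\theta$ for $0\le t\le T\le\infty$.
\item[(c)] Fix any $z,v$ and $\theta'<\theta$. For all $x_0$ outside a meagre subset of $\calH$, the measure turnpike property from $x_0$ fails, and
\[
\limsup_{T\to\infty}\frac1{T^{1+\theta'}}\int_0^T\|x_T^*(t,x_0)\|\,dt=\infty .
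\]
\end{enumerate}
\end{thm}

\section{Methods}\label{sec:methods}

\subsection{Upper bounds for the evolution operator}

Throughout this subsection $T<\infty$, $x_0\ne0$, $x(t)=U_T(t)x_0$, and $u,p,E$ are as in \eqref{OS}--\eqref{E}.

\begin{lem}\label{calculus}
Let $r,e\in C^1([0,T])$, with $r$ positive and nondecreasing and $e\ge0$. Suppose that, for some $\mu,q>0$,
\begin{equation}\label{two}
\dot r^2\le-\mu\dot e,\qquad \dot r\,e\le-q\,r\,\dot e .
\end{equation}
Then, with $\vartheta=q/(2q+1)$,
\[
r(t)\le2r(0)\max\Big\{1,\Big(\frac{\mu\,t\,e(0)}{r(0)^2}\Big)^{\vartheta}\Big\}.
\]
\end{lem}

\begin{proof}
The second inequality says that $r^{1/q}e$ is nonincreasing. If $r(t)>2r(0)$, choose $s<t$ with $r(s)=r(t)/2$. By the first inequality,
\[
r(s)^2=\Big(\int_s^t\dot r\Big)^2\le\mu t\,e(s)\le\mu t\,e(0)\Big(\frac{r(0)}{r(s)}\Big)^{1/q}.
\]
Hence $(r(s)/r(0))^{2+1/q}\le\mu te(0)/r(0)^2$, and $2+1/q=1/\vartheta$.
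\end{proof}

\begin{lem}\label{upper}
For a system in $\calS(\kappa,\gamma)$ we have $\|x(t)\|\lesssim\Psi_\gamma(t)\|x_0\|$ on $[0,T]$.
\end{lem}

\begin{proof}
Under the feedback $u=-B^*x$, the squared norm of the state decreases at rate at least $2\|B^*x\|^2\ge\|u\|^2+\|Cx\|^2$. By optimality, $E(0)\le\|x_0\|^2$.

Put $L=BB^*$ and $\mu=(\sqrt\kappa-1)^2$. The inequality $(L-I)(\kappa I-L)\ge0$ is equivalent to $(L-\sqrt\kappa I)^2\le\mu L$. So $f:=(\sqrt\kappa I-L)p$ satisfies
\[
\dot x=Ax-\sqrt\kappa\,p+f,\qquad\|f\|^2\le\mu\|u\|^2\le-\mu\dot E .
\]
Define $r>0$ by
\[
r(t)^2=\|x_0\|^2+2\int_0^t\big(\|f\|\,\|x\|-\sqrt\kappa\,E\big)_+\,ds .
\]
This function is $C^1$ and nondecreasing. By dissipativity and \eqref{E}, $\|x\|\le r$. Wherever $\dot r>0$ we therefore have $\dot r+\sqrt\kappa E/r\le\|f\|$, and so
\[
\max\Big\{\dot r^2,\ \frac{4\sqrt\kappa\,\dot rE}{r}\Big\}\le\Big(\dot r+\frac{\sqrt\kappa E}{r}\Big)^2\le-\mu\dot E .
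\]
Thus \eqref{two} holds everywhere with $e=E$ and $q=\mu/(4\sqrt\kappa)$. For this $q$ we have $q/(2q+1)=\theta$, and Lemma~\ref{calculus} gives
\begin{equation}\label{rbound}
\|x(t)\|\le r(t)\le2\max\{1,(\mu t)^\theta\}\|x_0\| .
\end{equation}
This proves the claim if $\gamma=0$, and also if $\gamma>0$ and $t\le2t_1$, where $t_1:=1/\gamma$.

Now let $t>2t_1$. Since $E\le\|p\|\|x\|$ and $-\dot E\ge\gamma^2\|x\|^2+\|p\|^2$, we have
\[
-\dot E\ge2\gamma E\qquad\text{and}\qquad-\dot E\ge E^2/r^2 .
\]
The second inequality gives $E(t_1)\le r(t_1)^2/t_1$. The first then gives
\[
t_1E(t-t_1)\le r(t_1)^2e^{-2\gamma(t-2t_1)} .
\]
As $\gamma^2\int_{t-t_1}^t\|x\|^2\le E(t-t_1)$, some $s\in[t-t_1,t]$ has $\|x(s)\|^2\le t_1E(t-t_1)$. Consequently
\[
\|x(t)\|\le\|x(s)\|+\sqrt\kappa\int_s^t\|u\|\le(1+\sqrt\kappa)\sqrt{t_1E(t-t_1)}\lesssim r(t_1)e^{-\gamma t},
\]
and \eqref{rbound} completes the proof.
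\end{proof}

\subsection{An explicit solution of the optimality system}

We next construct a planar problem with variable coefficients that attains the growth in \eqref{rbound}. Its independent variable is called $y$.

\begin{lem}\label{spiral}
There are smooth functions $X,\Phi:[1,\infty)\to\R^2$ and smooth real symmetric $2\times2$ matrices $L(y),Q(y)$ such that $L$ has eigenvalues $1$ and $\kappa$, $0<Q\le I$, and
\begin{equation}\label{ode}
X'=-L\Phi,\qquad\Phi'=-QX .
\end{equation}
Moreover, $|X|\asymp y^\theta$, $|\Phi|\asymp y^{\theta-1}$ and $\mathcal E:=\Phi\cdot X\asymp y^{2\theta-1}$.
\end{lem}

\begin{proof}
In this proof only, identify $\R^2$ with $\C$. Put $\omega=\sqrt{\theta(1-\theta)}$ and $\zeta=\theta+i\omega$. Then
\[
|\zeta|^2=\theta,\qquad\zeta/\bar\zeta=2\theta-1+2i\omega,\qquad\bar\zeta(\zeta-1)=i\omega .
\]
With the principal branch of the power, define
\[
X=(y-i)^\zeta,\qquad\Phi=\frac{\bar\zeta}{\sqrt\kappa}\,(y-i)^{\zeta-1}.
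\]
The bounds on $|X|$ and $|\Phi|$ are immediate, and
\[
\Phi\cdot X=\frac{\theta y+\omega}{\sqrt\kappa\,(1+y^2)}\,|X|^2\asymp y^{2\theta-1}.
\]

We have $X'=-(a-ib)\Phi$, where $a=\sqrt\kappa(1-2\theta)=2\kappa/(1+\kappa)$ and $b=2\sqrt\kappa\,\omega$. Note that $a^2+b^2=\kappa$. Let $L(y)$ have the matrix
\[
\begin{pmatrix}a&-b\\-b&1+\kappa-a\end{pmatrix}
\]
in the orthonormal frame $(\Phi/|\Phi|,\,i\Phi/|\Phi|)$. Then $L\Phi=-X'$. The trace is $1+\kappa$ and the determinant is $a(1+\kappa)-\kappa=\kappa$, so the eigenvalues are $1$ and $\kappa$.

Next, $\Phi'=i\omega\kappa^{-1/2}(y-i)^{-2}X$, whence
\[
d:=-\Phi'\cdot X=\frac{2\omega y\,|X|^2}{\sqrt\kappa\,(1+y^2)^2}>0,\qquad
\frac{|\Phi'|^2}{d}=\frac{\omega}{2\sqrt\kappa\,y}\le\frac14 .
\]
Let $Q=d^{-1}\Phi'\otimes\Phi'+\frac12\Pi_{X^\perp}$, where $\Pi_{X^\perp}$ is the orthogonal projection onto the line perpendicular to $X$. Then $QX=-\Phi'$ and $Q\le I$. Since $\Phi'\cdot X\neq0$, the matrix $Q$ is positive definite.
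\end{proof}

Put $\nu=-L^{1/2}\Phi$. By \eqref{ode},
\begin{equation}\label{Eprime}
X'=L^{1/2}\nu,\qquad-\mathcal E'=QX\cdot X+|\nu|^2 .
\end{equation}
Since $\mathcal E\to0$, the cost of $X$ on $[y_0,\infty)$ is $\mathcal E(y_0)$. The next lemma shows that any trajectory with no greater cost must grow as well. From now on $L$ and $Q$ act on $\C^2$.

\begin{lem}\label{duality}
Let $1\le y_0\le y$, and let $Z'=L^{1/2}u$ on $[y_0,y]$ with $Z(y_0)=X(y_0)$. If
\[
\int_{y_0}^y\big(\ip{QZ}{Z}+|u|^2\big)\le\mathcal E(y_0),
\]
then $|Z(y)|\ge\mathcal E(y)/(2|\Phi(y)|)\gtrsim y^\theta$.
\end{lem}

\begin{proof}
We have $\ip{\Phi}{Z}'=-\ip{QX}{Z}-\ip{\nu}{u}$. By convexity and \eqref{Eprime}, the integral in the statement is at least
\[
2\Re\int_{y_0}^y\big(\ip{QX}{Z}+\ip{\nu}{u}\big)-\big(\mathcal E(y_0)-\mathcal E(y)\big)
=\mathcal E(y_0)+\mathcal E(y)-2\Re\ip{\Phi(y)}{Z(y)} .
\]
Hence $2\Re\ip{\Phi(y)}{Z(y)}\ge\mathcal E(y)$.
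\end{proof}

\subsection{Finite dimensional approximation}

Extend $L$ and $Q$ by $I$ for $y<1$. On $\calH_0=L^2(\R;\C^2)$ let $A_0=-\partial_y$, and let $B_0$ and $C_0$ be multiplication by $L^{1/2}$ and $Q^{1/2}$. Fix a real $\chi\in C_c^\infty(1,2)$ with $\|\chi X\|=1$, and set
\[
\bar x(t)=\chi(\cdot-t)X,\qquad\bar p(t)=\chi(\cdot-t)\Phi,\qquad\bar u=-B_0\bar p,\qquad\bar E=\ip{\bar p}{\bar x}.
\]
By Lemma~\ref{spiral}, for $t\ge0$,
\begin{gather}
\dot{\bar x}=A_0\bar x+B_0\bar u,\qquad\dot{\bar p}=A_0\bar p-C_0^2\bar x,\qquad-\dot{\bar E}=\|C_0\bar x\|^2+\|\bar u\|^2,\label{bar}\\
\|\bar x(t)\|\asymp(1+t)^\theta,\qquad\|\bar p(t)\|\asymp(1+t)^{\theta-1},\qquad\bar E(t)\asymp(1+t)^{2\theta-1}.\label{barsize}
\end{gather}
We transfer this solution to matrices, leaving some slack in the cost and in the eigenvalues.

\begin{lem}\label{blocks}
There is $\delta\in(0,1)$, depending only on $\kappa$, with the following property. For each $\gamma\in(0,\delta]$ there are
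\begin{itemize}
\item an integer $m$ and a space $V$ with orthonormal basis $e_{k,j}$, $-m^2\le k<m^2$, $j=1,2$;
\item operators $B,C\in L(V)$ with $I\le BB^*\le\kappa I$ and $\gamma^2I\le C^*C\le I$;
\item a vector $\xi\in V$ with $\|\xi\|\le1$, and numbers $J_1<J_2$,
\end{itemize}
such that the following holds whenever $A_me_{k,j}=i\alpha_{k,j}e_{k,j}$ with $\alpha_{k,j}\in\R$ and $|\alpha_{k,j}+k/m|\le1/m$.
\begin{enumerate}
\item[(a)] Some control steers $\dot x=A_mx+Bu$ from $\xi$ to $0$ in time $2/\gamma$ with cost at most $J_1$. It is $C^1$ apart from one jump, with bounds independent of the $\alpha_{k,j}$.
\item[(b)] If $1+t\le\delta/\gamma$, every trajectory from $\xi$ with cost at most $J_2$ on $[0,t]$ satisfies $\|x(t)\|\gtrsim(1+t)^\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V\subset\calH_0$ consist of the functions whose Fourier transform vanishes outside $[-m,m)$ and is constant on each cell $[k/m,(k+1)/m)$. Let $e_{k,j}$ correspond to the $k$th cell and the $j$th component. The orthogonal projection $\Pi$ onto $V$ tends strongly to $I$ as $m\to\infty$. The operator $A_0$ has Fourier symbol $-i\eta$, so
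\begin{equation}\label{almost}
\|(A_m-A_0)\Pi\|\le2/m,\qquad\|\Pi A_0-A_m\Pi\|\le2/m,
\end{equation}
the second bound following from the first by taking adjoints. On $V$ put $C=\max(\Pi C_0^2\Pi,\gamma^2)^{1/2}$, so that
\[
\|C_0x\|^2\le\|Cx\|^2\le\|C_0x\|^2+\gamma^2\|x\|^2,\qquad x\in V.
\]
Put $B=(\Pi B_0^2\Pi)^{1/2}$. Then $\Pi B_0=BW$ with $W:\calH_0\to V$ and $WW^*=I$. The maps $W$ and $W^*$ exchange controls for $\Pi B_0$ and for $B$ without changing the trajectory or increasing the cost. We may therefore argue with the control operator $\Pi B_0$. Finally, let
\[
\xi=\Pi\bar x(0),\qquad\beta=\bar E(\delta/\gamma-1),\qquad J_1=\bar E(0)+\beta/4,\qquad J_2=\bar E(0)+\beta/2 .
\]
Below, $o(1)$ refers to $m\to\infty$ with $\gamma,\delta$ fixed, and is uniform in the $\alpha_{k,j}$.

(a) Let $h(t)=\min\{1,2-\gamma t\}$ on $[0,2/\gamma]$. By \eqref{bar}, $h\Pi\bar x$ is the trajectory produced by the control
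\[
h\bar u+B_0^{-1}\big(\dot h\,\bar x+h(\Pi A_0-A_m\Pi)\bar x\big),
\]
which has the stated regularity. By \eqref{barsize} and \eqref{almost}, its cost is at most
\[
\bar E(0)+\int_{1/\gamma}^{2/\gamma}\big(\|\bar u\|^2+2\gamma^2\|\bar x\|^2\big)+\gamma^2\int_0^{2/\gamma}\|\bar x\|^2+o(1)\le\bar E(0)+c\gamma^{1-2\theta}+o(1),
\]
where $c$ depends only on $\kappa$. Since $\beta\gtrsim\delta^{2\theta-1}\gamma^{1-2\theta}$ and $2\theta<1$, we can fix $\delta$ so that $c\gamma^{1-2\theta}\le\beta/8$. Then (a) holds for large $m$.

(b) The bound on the cost bounds $\|u\|_{L^2(0,t)}$ and $\sup_{[0,t]}\|x\|$ independently of $m$. Moreover,
\[
\frac d{ds}\ip{\bar p}{x}=-\ip{C_0\bar x}{C_0x}-\ip{\bar u}{u}+\ip{\bar p}{(A_m-A_0)x}+\ip{(\Pi-I)\bar p}{B_0u}.
\]
The integrals of the last two terms are $o(1)$, uniformly in $t$ and in the trajectory. Also $\ip{\bar p(0)}{\xi}=\bar E(0)+o(1)$. The convexity argument of Lemma~\ref{duality} gives
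\[
J_2\ge\int_0^t\big(\|C_0x\|^2+\|u\|^2\big)\ge\bar E(0)+\bar E(t)-2\|\bar p(t)\|\,\|x(t)\|-o(1).
\]
Take $m$ so large that the error is at most $\beta/4$. As $\bar E(t)\ge\beta$, we obtain $\|x(t)\|\ge\bar E(t)/(8\|\bar p(t)\|)\gtrsim(1+t)^\theta$.
\end{proof}

Extending the control in (a) by zero shows that the optimal cost is at most $J_1$ for every horizon. By (b), these systems satisfy
\begin{equation}\label{blockgrowth}
\|U_T(t)\xi\|\gtrsim(1+t)^\theta\qquad\text{if }0\le t\le T\le\infty\text{ and }1+t\le\delta/\gamma .
\end{equation}

\subsection{Proofs of the main results}

By the strong convergence $U_T(t)\to U_\infty(t)$, it suffices to prove Theorem~\ref{general} and Theorem~\ref{main}(a),(b) for finite $T$.

\begin{proof}[Proof of Theorem~\ref{general}]
Let $\|\calT_t\|\le M_0$, and let $A+BF$ be exponentially stable. By \eqref{OS},
\[
-\dot p=(A+BF)^*p+F^*u+C^*Cx,\qquad p(T)=0 .
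\]
Young's convolution inequality gives $e(t):=\int_t^T\|p\|^2\le c_1E(t)$, with $c_1$ independent of $t$, $T$ and $x_0$. For $x_0\neq0$ put
\[
r(t)=M_0\Big(\|x_0\|+\|B\|^2\int_0^t\|p\|\Big)\ge\|x(t)\| .
\]
Then $\dot r^2=-M_0^2\|B\|^4\dot e$. By \eqref{E}, $e\le c_1r\|p\|$, and so $\dot re\le-c_1M_0\|B\|^2r\dot e$. Since $e(0)\le c_1\|P_{\min}\|\|x_0\|^2$, Lemma~\ref{calculus} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) is Lemma~\ref{upper}, and it gives the upper bounds in (b) and (c). The lower bound in (c) is \eqref{blockgrowth} at $t=\delta/\gamma-1$ if $\gamma\le\delta$. If $\gamma>\delta$, it follows from $U_\infty(0)=I$.

For (b), let $R=\delta_0/\gamma$, with $R=\infty$ if $\gamma=0$. The small constant $\delta_0>0$ will depend only on $\kappa$. Assume first that $R\ge2$. Define
\[
(L_\gamma,Q_\gamma)=\begin{cases}(L,\max(Q,\gamma^2)),&y\le R,\\(I,\gamma^2I),&y>R.\end{cases}
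\]
Take $A=A_0$, $B=L_\gamma^{1/2}$, $C=Q_\gamma^{1/2}$ and $\xi=\chi X$. This system belongs to $\calS(\kappa,\gamma)$.

The problem decouples along the characteristics $y=y_0+t$. For $y_0\in[1,2]$, let $Z_{y_0}$ minimize
\begin{equation}\label{char}
\int_{y_0}^{y_0+T}\big(\ip{Q_\gamma Z}{Z}+|u|^2\big)\,dy,\qquad Z'=L_\gamma^{1/2}u,\quad Z(y_0)=X(y_0).
\end{equation}
The minimizing controls, as elements of $L^2(0,T;\C^2)$, depend continuously on $y_0$. By Fubini's theorem they assemble into the optimal control for $\xi$, and
\begin{equation}\label{assemble}
\|U_T(t)\xi\|^2=\int_1^2\chi(y_0)^2\,|Z_{y_0}(y_0+t)|^2\,dy_0 .
\end{equation}

We claim that the minimum in \eqref{char} is at most $\mathcal E(y_0)$. If $\gamma=0$, compare with $X$. If $\gamma>0$, follow $X$ up to $R$ and continue with $e^{-\gamma(y-R)}X(R)$. On $[y_0,\infty)$ this costs at most
\[
\mathcal E(y_0)-\mathcal E(R)+\gamma^2\int_1^R|X|^2+\gamma|X(R)|^2 .
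\]
The last two terms are $\lesssim(\delta_0^2+\delta_0)R^{2\theta-1}$, so their sum is at most $\mathcal E(R)$ if $\delta_0$ is small. This proves the claim.

Put $y_1=y_0+T$. Since $Q_\gamma\ge Q$ on $[1,R]$, Lemma~\ref{duality} gives $|Z_{y_0}(y)|\gtrsim y^\theta$ for $y_0\le y\le\min\{R,y_1\}$. If $y_1>R$, then on $[R,y_1]$ the minimizer solves $Z''=\gamma^2Z$ with $Z'(y_1)=0$. There
\[
|Z_{y_0}(y)|=\frac{\cosh\gamma(y_1-y)}{\cosh\gamma(y_1-R)}\,|Z_{y_0}(R)|\gtrsim R^\theta e^{-\gamma(y-R)} .
\]
In both cases $|Z_{y_0}(y_0+t)|\gtrsim\Psi_\gamma(t)$, and \eqref{assemble} gives (b).

If $R<2$, take $B=I$ and $C=\gamma I$. The same formula gives $\|U_T(t)\xi\|\ge e^{-\gamma t}\gtrsim\Psi_\gamma(t)$, because now $\gamma>\delta_0/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{constants}]
As in \cite{LG}, subtracting $(x_e,u_e)$ turns the linear terms into the terminal cost $2\Re\ip w{x(T)}$, up to a constant. Therefore
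\[
x_T^*(t,x_0)-x_e=U_T(t)(x_0-x_e)+x(t),
\]
where $(x,u,p)$ solves the state equation and \eqref{OS}, now with $x(0)=0$ and $p(T)=w$. Theorem~\ref{main}(a) bounds the first term.

For the second, let $G(t)=\int_0^t(\|Cx\|^2+\|u\|^2)=-\Re\ip{p(t)}{x(t)}$. As before $\dot G\ge2\gamma G$, so $G(t)\le e^{-2\gamma(T-t)}G(T)$. By dissipativity,
\[
\|x(t)\|^2\le2\sqrt\kappa\int_0^t\|u\|\|x\|\le\frac{\sqrt\kappa}{\gamma}\,G(t).
\]
Together with $G(T)\le\|w\|\|x(T)\|$, this gives $G(T)\le\sqrt\kappa\,\gamma^{-1}\|w\|^2$. Hence $\|x(t)\|\le\sqrt\kappa\,\gamma^{-1}e^{-\gamma(T-t)}\|w\|$.

The first term is sharp by Theorem~\ref{main}(b). For the second, take the scalar system $A=0$, $B=1$, $C=\gamma$ with $x_0=z=0$. Then $x_e=0$, $w=v$, and $x^*_T(t,0)=-w\sinh(\gamma t)/(\gamma\cosh\gamma T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compact}]
For $n\ge1$ apply Lemma~\ref{blocks} with $\gamma_n=\delta/n$, obtaining $m=m_n$, $V_n$, $B_n$, $C_n$ and $\xi_n$. Since the gaps tend to zero, for every sufficiently large $\Lambda_n$ each of the disjoint intervals
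\[
\big(\Lambda_n-\tfrac{k+1}m,\ \Lambda_n-\tfrac km\big],\qquad-m^2\le k<m^2,
\]
contains at least two of the $\lambda_j$. Select two in each interval. Choose the $\Lambda_n$ successively, so that the intervals for different $n$ are disjoint, lie in $(0,\infty)$, and satisfy $\rho\ge1/\gamma_n$ on them.

Identify the basis of $V_n$ with unit eigenvectors for the selected eigenvalues. The $V_n$ become mutually orthogonal reducing subspaces of $A$, and $A|_{V_n}=A_m+i\Lambda_n$ with $A_m$ as in Lemma~\ref{blocks}. Let $B=B_n$ and $C=C_n$ on $V_n$, and let $B=C=I$ on the orthogonal complement of all the $V_n$. Then $(A,B,C)\in\calS(\kappa,0)$.

The inequality in (a) holds on each summand, hence on $\calH$. The semigroup generated by $A-C^*C$ is a direct sum of exponentially stable contraction semigroups, so it is strongly stable.

For $z=v=0$ the optimal control problem splits along the summands. The shift $i\Lambda_n$ only multiplies optimal pairs by $e^{i\Lambda_nt}$. By \eqref{blockgrowth},
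\begin{equation}\label{xin}
\|U_T(t)\xi_n\|\gtrsim(1+t)^\theta\qquad\text{if }t\le T\text{ and }1+t\le n .
\end{equation}
With Theorem~\ref{main}(a), this proves (b).

For (c) we may assume $\theta'\ge0$. Consider the continuous seminorms
\[
N_T(\xi)=T^{-1-\theta'}\int_0^T\|U_T(t)\xi\|\,dt,\qquad T\ge1 .
\]
By \eqref{xin}, their norms tend to infinity with $T$. By the Banach--Steinhaus theorem, the subspace $\mathcal N=\{\xi:\sup_{T\ge1}N_T(\xi)<\infty\}$ is meagre.

If the upper limit in (c) is finite for both $x_0$ and $x_0'$, then $x_0-x_0'\in\mathcal N$ by \eqref{difference}. If the measure turnpike property holds from both, then $\|U_T(t)(x_0-x_0')\|$ is bounded outside a set of bounded measure and is $O(T^\theta)$ on that set. Again $x_0-x_0'\in\mathcal N$. So each of the two exceptional sets lies in a translate of $\mathcal N$.
\end{proof}

\section{Applications}\label{sec:appl}

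\begin{example}[Two transport equations]
Take $\kappa=9$, so that $\theta=1/5$ and $\omega=2/5$. The matrix $L$ of Lemma~\ref{spiral} is $\operatorname{diag}(1,9)$ rotated by an angle $\varphi(y)=\arg\Phi(y)+\mathrm{const}$, and
\[
\varphi'(y)=\frac{\omega y+\theta-1}{1+y^2}.
\]
The coefficients in $y<1$ play no role for the initial state $\chi X$. Rotating the state and the control by $-\varphi$, we can therefore write the example for $\gamma=0$ as
\[
\partial_th+\partial_yh+\frac{2y-4}{5(1+y^2)}\begin{pmatrix}0&-1\\1&0\end{pmatrix}h=\begin{pmatrix}u_1\\3u_2\end{pmatrix},\qquad y\in\R .
\]
The free system conserves the $L^2$ norm, and both components are controlled everywhere. By Theorem~\ref{main}(b), there are a bounded, pointwise positive definite weight $\widetilde Q(y)$ and a smooth compactly supported initial state for which the minimizer of
\[
\int_0^T\!\!\int_\R\big(\ip{\widetilde Qh}{h}+|u|^2\big)\,dy\,dt
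\]
satisfies $\|h(t)\|_{L^2}\asymp(1+t)^{1/5}$ on the whole horizon. By Theorem~\ref{main}(a) and Remark~\ref{scaling}, no bounded observation produces a larger exponent. If the gain $3$ is replaced by $1$, then $\frac d{dt}\|h\|^2=-2E\le0$ by \eqref{E}, and no growth is possible.
\end{example}

\begin{example}[Vibrating membrane]
Let $\Omega=(0,\pi)^2$ and $D=\sqrt{-\Delta}$, with Dirichlet conditions. The gaps between the distinct eigenvalues $\sqrt{j^2+k^2}$ tend to zero: for fixed $j$, the values with $1\le k\le2\sqrt j$ cross $[j,j+1]$ in steps $O(j^{-1/2})$. Given $\kappa$ and $\rho$, construct $B$ and $C$ on $L^2(\Omega)$ as in the proof of Theorem~\ref{compact}, with $A=iD$. Consider
\[
f_{tt}-\Delta f=\sqrt2\,Bu,\qquad\text{with cost }\int_0^T\big(2\|Cf_t\|^2+\|u\|^2\big)\,dt .
\]
The control is a force and the velocity is observed, as for the string in \cite{LG}, but here $B$ and $C$ are nonlocal. The damping $\sqrt2Bu=-f_t$ stabilizes this system exponentially. We show that, if the $\Lambda_n$ are large enough, then in the energy norm
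\[
\|U_T(t)\|\gtrsim(1+t)^\theta,\qquad0\le t\le T\le\infty .
\]

Put $\psi_\pm=(f_t\pm iDf)/\sqrt2$. Then $\dot\psi_\pm=\pm iD\psi_\pm+Bu$, the output is $C(\psi_++\psi_-)$, and the energy is $\|\psi_+\|^2+\|\psi_-\|^2$. Fix $n$, write $\Lambda=\Lambda_n$, and start from $(\psi_+,\psi_-)=(\xi_n,0)$. The problem reduces to $V_n\times V_n$, where $\phi_\pm=e^{\mp i\Lambda t}\psi_\pm$ solve
\[
\dot\phi_\pm=\pm A_m\phi_\pm+e^{\mp i\Lambda t}Bu,\qquad\|A_m\|\le m+1 .
\]
The constants in $O(\cdot)$ below may depend on $n$, but not on $\Lambda$ or $T$.

First use $e^{i\Lambda t}$ times the control of Lemma~\ref{blocks}(a). It brings $\phi_+$ to zero, and an integration by parts gives $\phi_-=O(\Lambda^{-1})$ on $[0,2/\gamma_n]$. Damping the remainder costs $O(\Lambda^{-2})$. So the optimal cost is at most $J_1+O(\Lambda^{-1})$ for every horizon.

For the optimal solution and $t\le\min\{T,n-1\}$, the functions $\phi_\pm$ are therefore bounded in $H^1(0,t;V_n)$. Another integration by parts gives
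\[
\int_0^t\ip{C\psi_+}{C\psi_-}\,ds=\int_0^te^{2i\Lambda s}\ip{C\phi_+}{C\phi_-}\,ds=O(\Lambda^{-1}).
\]
Hence $(\phi_+,e^{-i\Lambda s}u)$ is a trajectory of the system in Lemma~\ref{blocks} with cost at most $J_1+O(\Lambda^{-1})$ on $[0,t]$. For large $\Lambda$ this is at most $J_2$, and Lemma~\ref{blocks}(b) gives \eqref{xin}.

The proof of Theorem~\ref{compact}(c) now applies, with Theorem~\ref{general} as the upper bound. Thus the measure turnpike property fails for a generic initial state of finite energy, even if the observation loses only an iterated logarithm of the frequency.
\end{example}

\section{Conclusions}

For fully actuated dissipative systems, the worst case of the evolution operator in \cite{LG} is $\min\{1+t,1/\gamma\}^\theta e^{-\gamma t}$, up to constants depending on $\kappa$. This fixes the order of the constants in the turnpike estimate for the state. It also shows that exponential detectability cannot in general be relaxed to observability with any unbounded loss, even if one only asks that optimal trajectories of finite energy stay bounded.

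We have not determined the best exponent in Theorem~\ref{general} when $BB^*$ is not coercive. Nor do we know whether the growth occurs for a scalar wave equation with local control and observation.

\end{document}
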